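# Balanced data splitting makes ridgeless regression minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting noisy data exactly is harmful for many standard kernels. It has been suggested that this can be repaired without a penalty, by distributing the sample over several machines and averaging the local minimum norm interpolants. We prove that a well chosen split does as well as ridge regression. The split depends only on the Gram matrix, and the number of machines is its only parameter. If the inputs have comparable leverage and the effective dimension grows at a polynomial rate, the averaged interpolant attains the bias–variance curve of ridge regression up to a constant factor, for every square integrable target. This gives minimax rates without logarithmic losses and without independent features. The main tool is a partition theorem that achieves the Weaver and Feichtinger forms of the Kadison–Singer theorem simultaneously. We also show that random splits can be inconsistent for every number of machines, and that under rapid spectral decay every even split can fall behind ridge regression.

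## 1 Introduction

When a sample is too large for one machine, a simple remedy is to divide it into $M$ blocks, fit a model on each block and average the results. For regularized kernel methods this is well understood. Distributed ridge regression keeps the optimal learning rate as long as $M$ is not too large [ZDW15, LGZ17], and so do other spectral algorithms [MB18]. In these results the penalty controls the noise, while splitting saves computation.

Overparameterized models are often trained until they interpolate. This can be harmless [BLLT20], but for Laplace, Sobolev and neural tangent kernels in fixed dimension it is inconsistent [RZ19, Buc22, HHLS23]. Mücke, Reiss, Rungenhagen and Klein [MRRK21] proposed that splitting itself regularizes interpolation, with $M$ in the role of the regularization parameter. They consider subgaussian inputs with independent components. Related connections between subsampling and ridge regression are known in proportional asymptotics [PDK23, DPK23], again for linear images of independent features. Kernel features do not have this structure [BS24].

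For Sobolev kernels on spheres, Lin, Sun and Wang [LSW23] had the idea of choosing the blocks from the inputs. They obtain consistency, at a suboptimal rate, when the inputs decompose into quasi-uniform sets.

We ask whether splitting can replace the penalty entirely in a general Hilbert space. Each block then has two tasks. It must contain enough points to see all important directions of the data, and its points must be independent enough to be interpolated stably. We show that both tasks can be met in every block at once.

**Contributions.**

**1.** We prove a partition theorem for two families of vectors with a common index set. On every part, the first family reproduces its total covariance and the second is well conditioned.

**2.** We deduce that the averaged interpolant on a *balanced split* competes with ridge regression for every target. For arbitrary fixed inputs the loss is an explicit function of the leverage scores. For a large class of random designs it is a constant.

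**3.** We obtain minimax rates over the whole smoothness range of ridge regression. This covers Sobolev kernels in every dimension and all kernels with a transitive symmetry group and polynomial spectral decay. A version that runs in polynomial time loses logarithmic factors.

**4.** We show that neither the choice of the split nor the spectral condition can be dropped.

**Organization.** Section 2 introduces the model and the estimator, and Section 3 states the results. Section 4 concerns efficiency, and Section 5 compares with earlier work. All proofs are in the Appendix.

**Notation.** We write $A^T$ for the adjoint, $A^\dagger$ for the pseudoinverse, $\|A\|_F$ for the Hilbert–Schmidt norm and $\preceq$ for the semidefinite order. A scalar added to an operator stands for a multiple of the identity. We set $v\otimes v=\langle\cdot,v\rangle v$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\simeq$ hide constants that do not depend on $n$.

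## 2 Setup

### 2.1 Regression in Hilbert Space

Let $\mathcal H$ be a real separable Hilbert space. We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathcal H\times\mathbb R$ with
$$y=f^*(x)+\epsilon .$$
In kernel regression, $x$ is the feature vector of the input. The target need not be linear in $x$. We write $L^2$ for the space of square integrable functions of $x$.

**Assumption 2.1.** We have $\mathbb E\|x\|^2<\infty$, $f^*\in L^2$, $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]\le\tau^2$.

This assumption is in force throughout. Let $\Sigma=\mathbb E[x\otimes x]\neq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $e_j$. Define $J:\mathcal H\to L^2$ by $J\beta=\langle\beta,\cdot\rangle$. Then $\Sigma=J^TJ$, and we put $T=JJ^T$.

The *leverage* of a point and the *effective dimension* are
$$N_x(t)=\langle x,(\Sigma+t)^{-1}x\rangle,\qquad N(t)=\mathbb E N_x(t)=\operatorname{tr}[\Sigma(\Sigma+t)^{-1}].$$
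Our benchmark is the bias–variance curve of ridge regression,
$$\mathcal E(\lambda)=\|\lambda(T+\lambda)^{-1}f^*\|_{L^2}^2+\frac{\tau^2}{n}\operatorname{tr}[\Sigma^2(\Sigma+\lambda)^{-2}].\tag{2.1}$$

### 2.2 Distributed Ridgeless Regression

A *split* is a partition of $[n]$ into blocks $D_1,\dots,D_M$. We put $b=n/M$ and call the split *even* if $b/2\le|D_m|\le2b$ for all $m$.

Let $X\beta=(\langle x_i,\beta\rangle)_{i\in[n]}$, and let $X_m$ and $Y_m$ be the rows and outputs in block $m$. Set
$$\hat\Sigma=\tfrac1nX^TX,\qquad \hat\Sigma_m=\tfrac1bX_m^TX_m,\qquad K=XX^T,\qquad K_m=X_mX_m^T .$$
Following [MRRK21], we average the local minimum norm interpolants with equal weights:
$$\bar\beta_M=\frac1M\sum_{m=1}^MX_m^\dagger Y_m,\qquad \bar f_M=J\bar\beta_M .$$

To choose the split, we use the empirical leverage scores
$$h_i(t)=\tfrac1n\langle x_i,(\hat\Sigma+t)^{-1}x_i\rangle=[K(K+nt)^{-1}]_{ii}.$$
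Let $c_0\geq2$ be the absolute constant fixed in Section 3.1.

**Definition 2.2 (Leverage scales).** With $\sup\emptyset=0$, let
$$\hat\lambda=\inf\Big\{t>0:\max_ih_i(t)\le\frac1{c_0M}\Big\},\qquad \hat\mu=\sup\Big\{t>0:\min_ih_i(t)\ge\frac{c_0}{M}\Big\}.$$

We always have $\hat\mu\le\hat\lambda$. If the inputs are linearly independent and $M>c_0$, then $\hat\mu>0$.

**Definition 2.3 (Balanced split).** A split is *balanced* if it maximizes $\min_m\lambda_{\min}(K_m)$ among the even splits that satisfy
$$\hat\Sigma+\hat\lambda\preceq2(\hat\Sigma_m+\hat\lambda)\qquad\text{for all }m.\tag{2.2}$$

Ties are broken in a fixed order, and a fixed default split is used if no even split satisfies (2.2). The rule depends only on $K$ and $M$. It uses neither the outputs nor the distribution, and every observation is interpolated by the machine that receives it.

## 3 Main Results

We begin with a bound for arbitrary inputs, then turn to random design, and end with lower bounds. We write $\mathbb E_\epsilon$ for the expectation given the inputs and $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$.

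### 3.1 A General Error Bound

**Theorem 3.1 (Simultaneous partition).** *There is an absolute constant $C_0\ge1$ with the following property. Let $M$ be a power of two. Let $U_1,\dots,U_n$ be positive semidefinite matrices and $v_1,\dots,v_n$ be vectors with*
$$\sum_iU_i\preceq I,\quad\operatorname{tr}U_i\le\frac1{C_0M},\qquad\sum_iv_i\otimes v_i\preceq I,\quad\|v_i\|^2\ge\frac{C_0}M .$$
*Then $[n]$ has a partition $D_1,\dots,D_M$ such that, for every $m$,*

1. $\big\|M\sum_{i\in D_m}U_i-\sum_{i=1}^nU_i\big\|\le\frac12$;
2. *the Gram matrix of $(v_i/\|v_i\|)_{i\in D_m}$ has its spectrum in $[\frac12,\frac32]$.*

Taken separately, the two conclusions are forms of the Weaver and Feichtinger conjectures, which follow from the work of Marcus, Spielman and Srivastava [MSS15]; see [BCMS19]. The point here is that one partition achieves both.

We fix $c_0=2C_0$ and apply the theorem to the inputs, whitened at the two scales $\hat\lambda$ and $\hat\mu$.

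**Proposition 3.2.** *Let $M\le n/c_0$ be a power of two and suppose that $\hat\mu>0$. Then a balanced split exists, and it satisfies*
$$K_m\succeq\hat\mu\,b\qquad\text{for all }m.\tag{3.1}$$

Let $\hat f_\lambda=J(\hat\Sigma+\lambda)^{-1}X^TY/n$ be the ridge estimator on the full sample.

**Theorem 3.3 (Arbitrary inputs).** *Fix any inputs and any $M$ as in Proposition 3.2. Let the noise variables be independent and centered with variance $\tau^2$. For a balanced split and every $f^*$,*
$$\mathbb E_\epsilon\|\bar f_M-f^*\|_n^2\le26\,(\hat\lambda/\hat\mu)^2\;\mathbb E_\epsilon\|\hat f_{\hat\lambda}-f^*\|_n^2 .$$

### 3.2 Random Design

Two conditions keep the ratio $\hat\lambda/\hat\mu$ bounded.

**Assumption 3.4 (Comparable leverage).** One of the following holds.

- **(a)** There are $A\ge1$ and $t_0>0$ such that, almost surely, $A^{-1}N(t)\le N_x(t)\le A\,N(t)$ for all $t\le t_0$.
- **(b)** We have $x=\sum_j\sqrt{\lambda_j}z_je_j$, where the $z_j$ are independent, centered, of unit variance and uniformly subgaussian.

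**Assumption 3.5 (Growth of the effective dimension).** There are $\Gamma>1$ and $t_0>0$ such that $N(t/\Gamma)\ge2N(t)$ for all $t\le t_0$.

We use a common $t_0$, small enough that $t_0\le\|\Sigma\|$ and $N(t_0)\ge1$. Assumption 3.5 holds whenever $\lambda_j\simeq j^{-a}\log^c(j+1)$ with $a>1$ and $c\in\mathbb R$. Assumption 3.4(b) is the design of [BLLT20, MRRK21]. Assumption 3.4(a) holds in the following cases.

**Symmetric kernels.** Suppose that a group acts transitively on the input space and preserves both the kernel and the input distribution. Then $N_x(t)$ does not depend on $x$, so $A=1$. With uniform inputs, this includes all dot product kernels on spheres and all translation invariant kernels on tori. Examples with polynomial decay, up to logarithms, are deep ReLU neural tangent kernels [BB21] and periodic kernels of mixed smoothness.

**Sobolev kernels.** Let $\mathcal H$ be norm equivalent to $H^s$, $s>d/2$, on a bounded Lipschitz domain in $\mathbb R^d$. Let the input density be bounded above and away from zero. At the feature vector $x$ of a point $\xi$,
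$$N_x(t)=\sup_{g\ne0}\frac{g(\xi)^2}{\|g\|_{L^2}^2+t\|g\|_{\mathcal H}^2}\simeq t^{-d/(2s)}.$$
The upper bound is the Gagliardo–Nirenberg inequality. A bump of width $t^{1/(2s)}$ gives the lower bound.

Our main statistical result is the following oracle inequality.

**Theorem 3.6.** *Suppose Assumptions 3.4 and 3.5 hold. There are constants $c_1,\dots,c_4>0$, depending only on $\Gamma$ and on $A$ or the subgaussian constant, with the following property.*

*Let $0<\lambda\le t_0$ and $n\ge c_1N(\lambda)$. Let $M$ be the largest power of two not exceeding $n/(c_1N(\lambda))$, and use a balanced split. There is an event $\Omega$, determined by the inputs, such that for every $f^*\in L^2$*
$$\mathbb E\big[\mathbf 1_\Omega\,\|\bar f_M-f^*\|_{L^2}^2\big]\le c_4\,\mathcal E(\lambda).$$
*In case (a), $\mathbb P(\Omega^c)\le c_2ne^{-c_3M}$. In case (b), $\mathbb P(\Omega^c)\le c_2n\,(e^{-c_3M}+e^{-c_3N(\lambda)})$.*

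We make three comments.

**1.** The number of machines translates into a ridge parameter through $n/M\simeq N(\lambda)$. Each machine holds a constant number of points per effective degree of freedom.

**2.** The variance term is the sharp one in (2.1). It can be much smaller than $\tau^2N(\lambda)/n$, for instance when there are few strong features and many weak ones.

**3.** The same split serves all targets, including those outside $\mathcal H$.

**Corollary 3.7 (Minimax rates).** *Suppose Assumption 3.4 holds and $\lambda_j\simeq j^{-a}$ with $a>1$. Let $0<\nu\le1$. There are numbers $M_n\simeq n^{2\nu a/(2\nu a+1)}$ and events $\Omega_n$, whose complements have probability decaying faster than every power of $n$, such that balanced splits satisfy*
$$\sup_{f^*=T^\nu g,\ \|g\|_{L^2}\le1}\mathbb E\big[\mathbf 1_{\Omega_n}\|\bar f_{M_n}-f^*\|_{L^2}^2\big]\lesssim n^{-\frac{2\nu a}{2\nu a+1}} .$$

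This is the minimax rate for these classes [CD07, BM18, ZLLL23].

### 3.3 Lower Bounds

In this section the conditional noise variance equals $\tau^2>0$, and splits do not depend on the outputs. First, the number of machines in Corollary 3.7 has the largest possible order.

**Lemma 3.8.** *For all inputs, every split and every $\nu>0$, there is a target $f^*=T^\nu g$ with $\|g\|_{L^2}\le1$ such that*
$$\mathbb E_\epsilon\|\bar f_M-f^*\|_{L^2}^2\ge\tfrac14\lambda_{\lceil2b\rceil}^{2\nu}.$$

Second, the split has to depend on the inputs.

**Theorem 3.9 (Random splits can fail).** *Let $\mathcal H=H^s(\mathbb R/\mathbb Z)$ with $s>3/2$, and let the inputs be uniform. For each $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and the sample is split, independently of the data, into blocks of equal size $b\ge2$, then with probability at least $1-\delta$*
$$\mathbb E_\epsilon\|\bar f_M-f^*\|_{L^2}^2\ge c\,\tau^2b\qquad\text{for every }f^*.$$

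For $b=1$ the estimator converges to $Tf^*/\operatorname{tr}T$, which differs from $f^*$ unless $f^*=0$. Thus no number of machines makes random splitting consistent for this kernel, whereas Corollary 3.7 applies to it.

Third, Assumption 3.5 cannot be dropped. For linear targets $f^*=J\beta^*$, define
$$W_n=\min_{M}\ \min_{\text{even splits}}\ \sup_{\|\beta^*\|\le1}\mathbb E_\epsilon\|\bar f_M-f^*\|_{L^2}^2,\qquad w_n=\inf_{\lambda>0}\Big(\lambda+\frac{\tau^2N(\lambda)}n\Big).$$
Up to a constant, $w_n$ is the standard worst-case guarantee of tuned ridge regression.

**Theorem 3.10 (The role of spectral decay).** *Let $x$ be centered Gaussian, with $\lambda_j>0$ for all $j\in\mathbb N$.*

1. *Under Assumption 3.5, $W_n\lesssim w_n$ with probability tending to one.*
2. *Suppose that $\lambda_{\lceil\theta j\rceil}/\lambda_j\to0$ for every $\theta>1$, and that $\log(1/\lambda_j)=o(j)$. Then $W_n/w_n\to\infty$ in probability.*

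Part 2 applies to $\lambda_j=\exp(-j^\gamma)$ for all $0<\gamma<1$.

## 4 Remarks about efficiency

### 4.1 Gain over a single machine

For Sobolev kernels, the excess risk of the interpolant of the full sample stays bounded away from zero [Buc22, HHLS23]. The risk in Corollary 3.7 is at most of order $1/M_n$. Accuracy therefore improves at least in proportion to the number of machines. Once the split is given, the local systems are solved with $O(nb^2)$ operations in total, compared with $O(n^3)$ for a direct solve on one machine.

### 4.2 Finding a split in polynomial time

Definition 2.3 involves a finite but exponential search. The proofs, however, need only an even split with (2.2) and (3.1). Its construction has a single nonconstructive step, which can be replaced by independent random choices.

**Proposition 4.1.** *There is an absolute constant $c_5$ with the following property. Replace $c_0$ by $(c_5\log(2n))^{c_5}$ in Definition 2.2 and Proposition 3.2. Given $K$, $\hat\lambda$ and $\hat\mu$, a randomized algorithm finds an even split satisfying (2.2) and (3.1). It uses, in expectation, polynomially many standard operations on matrices of size $O(n)$. With this split, Corollary 3.7 holds up to powers of $\log n$.*

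## 5 Discussion

**Comparison to distributed ridgeless regression.** The estimator and the view of $M$ as a regularization parameter come from [MRRK21]. We use none of the bounds of that paper. Its bias estimate rests on the inequality $\|\Sigma^{1/2}(I-X^\dagger X)\beta\|^2\le|\langle\beta,(\Sigma-\hat\Sigma)\beta\rangle|$, which does not hold in general. For $\Sigma=I_2$, the single input $(1,1)$ and $\beta=(1,0)$, the two sides are $1/2$ and $0$.

For a kernel of smoothness $s$ on $\mathbb S^d$ and a target in its native space, [LSW23, Corollary 3.4] gives the rate $n^{-2s/(6s+d+2)}$ for suitably decomposable inputs. For uniform random inputs, Corollary 3.7 gives the optimal rate $n^{-2s/(2s+d)}$.

**Comparison to ensembles.** The equivalences with ridge regression in [PDK23, DPK23] concern full ensembles of overlapping subsamples. Ridge regression is also exactly the mean of the interpolants on determinantal random subsets, by an identity in [MDK20]. Here each observation is used once, and Theorem 3.10 shows that this restriction matters. The two regimes in that theorem parallel the distinction between tempered and catastrophic overfitting in [M+22].

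**Comparison to Kadison–Singer theory.** The theorem of [MSS15] has been used to select good sampling sets for noiseless approximation [NOU16, DKU23]. We take repeated halving from [NOU16], and the reduction to a bounded Gram matrix from [BCMS19]. Lemma A.2 is a Lyapunov-type statement in the spirit of [AW14], and simultaneous selector theorems appear in [Bow24]. To our knowledge, the new ingredient is Lemma A.3. It paves a matrix while giving each part its share of a second family, from below as well as from above.

**Limitations.** The constants are far too large for practical use, and we report no experiments. The method requires control over the assignment of inputs to machines. We do not obtain the bounds without logarithms in polynomial time, although an efficient algorithm for Lemma A.2 would give them.

## References

- [AW14] C. Akemann, N. Weaver. A Lyapunov-type theorem from Kadison–Singer. *Bull. London Math. Soc.*, 2014.
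- [BB21] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- [BCMS19] M. Bownik, P. Casazza, A. Marcus, D. Speegle. Improved bounds in Weaver and Feichtinger conjectures. *J. Reine Angew. Math.*, 2019.
- [BHKW88] K. Berman, H. Halpern, V. Kaftal, G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory*, 1988.
- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- [BM18] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
- [Bow24] M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. Preprint, 2024.
- [Brä18] P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255.
- [BS24] D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
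- [Buc22] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- [CD07] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- [DKU23] M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- [DPK23] J.-H. Du, P. Patil, A. Kuchibhotla. Subsample ridge ensembles: equivalences and generalized cross-validation. *ICML*, 2023.
- [GZ00] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.
- [HHLS23] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
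- [LGZ17] S.-B. Lin, X. Guo, D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 2017.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [LSW23] S.-B. Lin, X. Sun, D. Wang. Distributed uncertainty quantification of kernel interpolation on spheres. arXiv:2310.16384.
- [M+22] N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
- [MB18] N. Mücke, G. Blanchard. Parallelizing spectrally regularized kernel algorithms. *JMLR*, 2018.
- [MDK20] M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- [Min17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- [MRRK21] N. Mücke, E. Reiss, J. Rungenhagen, M. Klein. Data splitting improves statistical performance in overparameterized regimes. arXiv:2110.10956.
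- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
- [NOU16] S. Nitzan, A. Olevskii, A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.*, 2016.
- [PDK23] P. Patil, J.-H. Du, A. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. *JMLR*, 2023.
- [RZ19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- [Sch99] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.*, 1999.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZDW15] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.
- [ZLLL23] H. Zhang, Y. Li, W. Lu, Q. Lin. On the optimality of misspecified kernel ridge regression. *ICML*, 2023.

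## Appendix A: Proofs of Section 3

### A.1 Proofs of Section 3.1

We use the following result. The rank one case is from [MSS15]. The extension to arbitrary rank is due to M. B. Cohen and to Brändén [Brä18].

**Theorem A.1.** *Let $Z_1,\dots,Z_k$ be independent random positive semidefinite matrices, each taking finitely many values. If $\sum_i\mathbb EZ_i\preceq I$ and $\mathbb E\operatorname{tr}Z_i\le\varepsilon$ for all $i$, then $\|\sum_iZ_i\|\le(1+\sqrt\varepsilon)^2$ with positive probability.*

The usual statement has $\sum_i\mathbb EZ_i=I$. The version above follows by adding deterministic summands of small trace.

**Lemma A.2 (Rounding).** *Let $\Lambda=343$. Let $W_i$ be finitely many positive semidefinite matrices with $\sum_iW_i\preceq I$ and $\operatorname{tr}W_i\le\varepsilon$, where $\varepsilon>0$. Let $p_i$ be probability vectors on $[q]$. Then there are colors $c(i)\in[q]$ with $p_i(c(i))>0$ such that*
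$$\Big\|\sum_{i:\,c(i)=c}W_i-\sum_ip_i(c)W_i\Big\|\le q(\Lambda\varepsilon)^{1/3}\qquad\text{for all }c\in[q].$$

*Proof.* The left side never exceeds one, so we may assume that $\gamma:=\varepsilon^{1/3}\le1$. Put $E_c=\sum_ip_i(c)W_i$.

Draw $c(i)$ independently from $p_i$. Let $Z_i$ be block diagonal with $q$ blocks, with $(E_c+\gamma)^{-1/2}W_i(E_c+\gamma)^{-1/2}$ in block $c=c(i)$ and zero elsewhere. Then $\sum_i\mathbb EZ_i\preceq I$ and $\operatorname{tr}Z_i\le\gamma^2$.

By Theorem A.1, there is an outcome for which all sums $S_c=\sum_{c(i)=c}W_i$ satisfy
$$S_c\preceq(1+\gamma)^2(E_c+\gamma)\preceq E_c+7\gamma .$$
Since $\sum_c(S_c-E_c)=0$, we also have $S_c-E_c\succeq-7(q-1)\gamma$. ∎

The next lemma is the core of the argument. We write $H_D$ for the principal submatrix of $H$ on the index set $D$.

**Lemma A.3 (Balanced paving).** *For every $B\ge1$ there are a power of two $R$ and a number $\xi>0$ with the following property. Let $H$ be a symmetric matrix with zero diagonal and $\|H\|\le B$. For each index $i$ of $H$, let $U_i$ be positive semidefinite, with $\sum_iU_i\preceq I$ and $\operatorname{tr}U_i\le\xi$. Then the indices can be partitioned into $R$ sets $D$, each satisfying*
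$$\|H_D\|\le\frac12,\qquad\Big\|R\sum_{i\in D}U_i-\sum_iU_i\Big\|\le\frac18 .$$

*Proof.* For an integer $s\ge1$, put $r=2^s$ and $g=(s+1)^2B^2$, and let $q'$ be the power of two in $[32g,64g)$. Since $q'$ grows only polynomially in $s$, we can choose $s$ such that
$$(q')^2(3\Lambda/r)^{1/3}\le\tfrac1{32}.\tag{A.1}$$
Put $q=64r$ and $R=qq'$. Choose $\xi\le2/(qr)$ so small that
$$\zeta:=q(2\Lambda\xi)^{1/3}\le\frac1{64qr}.$$
We will use repeatedly that $\sum_jH_{ij}^2\le B^2$ for each $i$.

**Step 1: A triangular decomposition.** As in [BHKW88], divide the indices into $r$ classes such that, for every $i$,
$$\sum_{j\text{ in the class of }i}H_{ij}^2\le2B^2/r.\tag{A.2}$$
To do so, start from any assignment. Whenever $i$ violates (A.2), move it to a class on which the corresponding sum is at most $B^2/r$. Each move lowers the sum of $H_{ij}^2$ over unordered pairs in a common class by at least $B^2/r$. The number of moves is therefore at most $r$ times the number of indices.

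Order the classes. Let $L_{ij}=H_{ij}$ if the class of $j$ precedes that of $i$, let $L_{ij}=H_{ij}/2$ if the classes agree, and let $L_{ij}=0$ otherwise. Then $H=L+L^T$.

The block diagonal part of $L$ has norm at most $B/2$. Label the classes in order by binary strings of length $s$, and group the remaining entries by the first digit at which the two labels differ. Each of these $s$ groups consists of submatrices of $H$ on disjoint rows and disjoint columns, so it has norm at most $B$. Hence $\|L\|^2\le g$.

**Step 2: Shortening the rows of $L$.** We color the indices with $q$ colors, one class after another. Call a color $c$ *forbidden* for $i$ if
$$\sum_{j\text{ in earlier classes},\ c(j)=c}H_{ij}^2>B^2/r .$$
Fewer than $r$ colors are forbidden for $i$. Let $p_i$ be uniform on the others. For an allowed color,
$$1\le q\,p_i(c)\le1+2r/q\le2.\tag{A.3}$$

We must prevent a color from being forbidden on a set that carries much of $\sum_iU_i$. For this purpose define
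$$V_j=B^{-2}\sum_iH_{ij}^2U_i .$$
These matrices are positive semidefinite, with $\sum_jV_j\preceq I$ and $\operatorname{tr}V_j\le\xi$.

When a class is reached, its vectors $p_i$ are already determined. Color it by applying Lemma A.2 to the direct sums $U_i\oplus V_i$. Let $A_c$ be the final set of indices of color $c$. Adding the errors of the $r$ classes gives
$$\Big\|\sum_{i\in A_c}U_i-\sum_ip_i(c)U_i\Big\|\le r\zeta,\qquad\sum_{j\in A_c}V_j\preceq\frac2q+r\zeta.\tag{A.4}$$

Let $F_c$ be the set of indices for which $c$ was forbidden. Each $i\in F_c$ satisfies $(r/B^2)\sum_{j\in A_c}H_{ij}^2>1$. Therefore
$$\sum_{i\in F_c}U_i\preceq r\sum_{j\in A_c}V_j\preceq\frac{2r}q+r^2\zeta .$$
By (A.3), the matrix $\sum_i(qp_i(c)-1)U_i$ lies between $-\sum_{i\in F_c}U_i$ and $2r/q$. Together with (A.4), this yields
$$\Big\|q\sum_{i\in A_c}U_i-\sum_iU_i\Big\|\le qr\zeta+\frac{2r}q+r^2\zeta\le\frac1{16}.\tag{A.5}$$

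For $i\in A_c$, let $\ell_i=(L_{ij})_{j\in A_c}$. Since $c$ was allowed for $i$, (A.2) gives
$$\|\ell_i\|^2\le\frac{B^2}r+\frac14\cdot\frac{2B^2}r\le\frac{2B^2}r .$$
Moreover, $\sum_{i\in A_c}\ell_i\otimes\ell_i\preceq g$.

**Step 3: From short rows to small norm.** Fix $c$. The matrices
$$\tfrac q2U_i\oplus g^{-1}\ell_i\otimes\ell_i,\qquad i\in A_c,$$
have sum at most $I$ and traces at most $q\xi/2+2/r\le3/r$. Apply Lemma A.2 to them with $q'$ equally likely colors. By (A.1), the error is at most $1/(32q')$. Every resulting set $D\subseteq A_c$ thus satisfies
$$\|L_D\|^2\le\Big\|\sum_{i\in D}\ell_i\otimes\ell_i\Big\|\le\frac{2g}{q'}\le\frac1{16},\qquad\Big\|R\sum_{i\in D}U_i-q\sum_{i\in A_c}U_i\Big\|\le\frac1{16}.$$
The first bound gives $\|H_D\|\le2\|L_D\|\le1/2$. The second bound and (A.5) complete the proof. ∎

*Proof of Theorem 3.1.* Put $\delta=2^{-21}/\Lambda$ and $B=2/\delta$. Take $R$ and $\xi$ from Lemma A.3, and set $C_0=\max\{R,1/\xi,1/\delta\}$.

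Since $\|v_i\|\le1$, the hypotheses force $M\ge R$. Hence $M_1=M/R$ is a power of two. Shrink each $v_i$ so that $\|v_i\|^2=\delta/M_1$, which does not change the normalized vectors. The matrices $W_i=U_i\oplus(v_i\otimes v_i)$ then have sum at most $I$ and traces at most $2\delta/M_1$.

We halve the index set $\log_2M_1$ times. Suppose that a set $G$ obtained after $k$ halvings satisfies
$$\Big\|2^k\sum_{i\in G}W_i-\sum_{i=1}^nW_i\Big\|\le\frac1{16}\sum_{l=0}^{k-1}\Big(\frac{2^l}{M_1}\Big)^{1/3}.\tag{A.6}$$
For $k\le\log_2M_1$ the right side is less than $1/4$. We may therefore apply Lemma A.2, with two equally likely colors, to the matrices $2^{k-1}W_i$, $i\in G$. Both parts $G'$ satisfy
$$\Big\|2^{k+1}\sum_{i\in G'}W_i-2^k\sum_{i\in G}W_i\Big\|\le8\Big(\frac{\Lambda\delta2^k}{M_1}\Big)^{1/3}=\frac1{16}\Big(\frac{2^k}{M_1}\Big)^{1/3}.$$
This proves (A.6) by induction. We end with $M_1$ sets $G$, each with
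$$\Big\|M_1\sum_{i\in G}U_i-\sum_{i=1}^nU_i\Big\|\le\frac14,\qquad M_1\sum_{i\in G}v_i\otimes v_i\preceq2 .$$

The Gram matrix of the normalized vectors in $G$ therefore has norm at most $B$. Write it as $I+H$, so that $H$ has zero diagonal and $\|H\|\le B$. The matrices $M_1U_i/2$, $i\in G$, have sum at most $I$ and traces at most $\xi$.

Lemma A.3 divides $G$ into $R$ sets $D$ with $\|H_D\|\le1/2$ and
$$\Big\|M\sum_{i\in D}U_i-M_1\sum_{i\in G}U_i\Big\|\le\frac14 .$$
These $M_1R=M$ sets have both required properties. ∎

*Proof of Proposition 3.2.* We work in the span of the inputs. Put
$$u_i=n^{-1/2}(\hat\Sigma+\hat\lambda)^{-1/2}x_i,\qquad U_i=(u_i\otimes u_i)\oplus\tfrac1n,\qquad v_i=n^{-1/2}(\hat\Sigma+\hat\mu)^{-1/2}x_i,$$
where $\frac1n$ is a $1\times1$ block. Both $\sum_iU_i$ and $\sum_iv_i\otimes v_i$ are at most $I$. Further,
$$\operatorname{tr}U_i=h_i(\hat\lambda)+\frac1n\le\frac1{C_0M},\qquad\|v_i\|^2=h_i(\hat\mu)\ge\frac{c_0}M .$$

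Apply Theorem 3.1. Its first conclusion gives $\big||D_m|/b-1\big|\le\frac12$ and $\hat\Sigma-\hat\Sigma_m\preceq\frac12(\hat\Sigma+\hat\lambda)$. The split is thus even and satisfies (2.2).

By the second conclusion, the Gram matrix of $(v_i)_{i\in D_m}$ is at least $c_0/(2M)\ge1/M$. It is also at most $K_m/(n\hat\mu)$. So this split satisfies (3.1). By maximality, a balanced split does too. ∎

The next lemma converts these two properties into a risk bound. The bias estimate uses the duality argument behind superconvergence of kernel interpolation [Sch99]. The variance estimate divides the spectrum as in [BLLT20].

**Lemma A.4.** *Let $0<\mu\le\lambda$, $\kappa=\lambda/\mu$ and $\omega\ge1$. Suppose that a split determined by the inputs satisfies*
$$\Sigma\preceq\omega(\hat\Sigma_m+\lambda),\qquad K_m\succeq\mu b\qquad\text{for all }m.$$
*Let $\rho=\lambda(T+\lambda)^{-1}f^*$. Let $k$ be the number of eigenvalues $\lambda_j\ge\lambda$, and let $\Sigma_<$ be the part of $\Sigma$ with eigenvalues below $\lambda$. Then*
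$$\mathbb E_\epsilon\|\bar f_M-f^*\|_{L^2}^2\le2(\omega+1)^2\|\rho\|_{L^2}^2+4\omega\kappa\|\rho\|_n^2+\frac{\tau^2}n\Big(2\omega\kappa k+\kappa^2\frac{\operatorname{tr}[\Sigma_<\hat\Sigma]}{\lambda^2}\Big).$$

*Proof.* We have $X_m^\dagger=X_m^TK_m^{-1}$. For any vector $w$,
$$\|JX_m^\dagger w\|_{L^2}^2\le\omega\Big(\frac{\|w\|^2}b+\lambda\,w^TK_m^{-1}w\Big)\le\frac{2\omega\kappa}b\|w\|^2.\tag{A.7}$$
The orthogonal projection $Q_m=I-X_m^\dagger X_m$ satisfies $\hat\Sigma_mQ_m=0$. Hence
$$\|JQ_mJ^T\|=\|JQ_m\|^2=\|Q_m\Sigma Q_m\|\le\omega\lambda.\tag{A.8}$$

**Bounding the bias.** Write $f^*=J\beta_\lambda+\rho$ with $\beta_\lambda=J^T\rho/\lambda$, and let $\rho_m=(\rho(x_i))_{i\in D_m}$. Then
$$\mathbb E_\epsilon[JX_m^\dagger Y_m]-f^*=-\lambda^{-1}JQ_mJ^T\rho-\rho+JX_m^\dagger\rho_m .$$
By (A.7) and (A.8), the squared norm of this function is at most
$$2(\omega+1)^2\|\rho\|_{L^2}^2+4\omega\kappa\|\rho_m\|^2/b .$$
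Averaging over $m$ and using convexity gives the first two terms of the claim.

**Bounding the variance.** Given the inputs, the noise variables are independent and centered. The variance is therefore at most $\tau^2M^{-2}\sum_m\|\Sigma^{1/2}X_m^\dagger\|_F^2$. By (A.7), each of the $k$ leading eigendirections contributes at most $2\omega\kappa/b$ to the $m$-th summand. The other directions contribute
$$\|\Sigma_<^{1/2}X_m^TK_m^{-1}\|_F^2\le(\mu b)^{-2}\sum_{i\in D_m}\langle x_i,\Sigma_<x_i\rangle .$$
Summing over $m$ and using $Mb=n$ gives the last term. ∎

Comparing eigenvalue by eigenvalue, we also have
$$k+\lambda^{-2}\operatorname{tr}[\Sigma_<^2]\le4\operatorname{tr}[\Sigma^2(\Sigma+\lambda)^{-2}].\tag{A.9}$$

*Proof of Theorem 3.3.* Take the empirical measure of the inputs as the input distribution. Then $\Sigma=\hat\Sigma$, and (2.1) is exactly $\mathbb E_\epsilon\|\hat f_\lambda-f^*\|_n^2$. By Proposition 3.2, Lemma A.4 applies with $\omega=2$, $\lambda=\hat\lambda$ and $\mu=\hat\mu$. The bias term of (2.1) is multiplied by at most $18+8\kappa\le26\kappa^2$. By (A.9), the variance term is multiplied by at most $16\kappa^2$. ∎

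### A.2 Proofs of Section 3.2

*Proof of Theorem 3.6.* In case (b), put $A=2$. Let $c_1=2c_0A$, so that
$$c_0\le c_1N(\lambda)\le b<2c_1N(\lambda).$$
Let $j$ be the least integer with $2^j\ge4c_0c_1A$. Put $\kappa=\Gamma^j$ and $\mu=\lambda/\kappa$. Then $2^jN(\lambda)\le N(\mu)\le\kappa N(\lambda)$.

Let $\Omega$ be the event that
$$N_{x_i}(\lambda)\le AN(\lambda)\quad\text{and}\quad N_{x_i}(\mu)\ge N(\mu)/A\qquad\text{for all }i,\tag{A.10}$$
$$\big\|(\Sigma+\mu)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\mu)^{-1/2}\big\|\le\tfrac12.\tag{A.11}$$

**The risk on $\Omega$.** By (A.11), $\frac12(\Sigma+t)\preceq\hat\Sigma+t\preceq2(\Sigma+t)$ for all $t\ge\mu$. Consequently,
$$h_i(\lambda)\le\frac{2AN(\lambda)}n\le\frac1{c_0M},\qquad h_i(\mu)\ge\frac{2^jN(\lambda)}{2An}\ge\frac{c_0}M .$$
Thus $\mu\le\hat\mu\le\hat\lambda\le\lambda$. Proposition 3.2 and (2.2) give
$$K_m\succeq\mu b,\qquad\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)\preceq4(\hat\Sigma_m+\lambda).$$

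Apply Lemma A.4 with $\omega=4$ and take expectations. We have $\mathbb E\|\rho\|_n^2=\|\rho\|_{L^2}^2$ and $\mathbb E\operatorname{tr}[\Sigma_<\hat\Sigma]=\operatorname{tr}[\Sigma_<^2]$. By (A.9), the risk bound holds with $c_4=66\kappa^2$.

**The probability of $\Omega$.** The vector $(\Sigma+\mu)^{-1/2}x$ has squared norm $N_x(\mu)$. Its second moment operator has norm in $[\frac12,1]$ and trace $N(\mu)\le\kappa b$.

In case (a), (A.10) holds almost surely, and $N_x(\mu)\le\kappa N_x(\lambda)\le\kappa b$. Bernstein's inequality with intrinsic dimension [Min17, Tro15] shows that (A.11) fails with probability at most $c\kappa b\exp(-M/(c\kappa))$, for an absolute constant $c$.

In case (b), $N_x(t)$ is a weighted sum of the $z_j^2$, with weights in $[0,1]$ that add up to $N(t)$. By the scalar Bernstein inequality and a union bound, (A.10) fails with probability at most $4ne^{-N(\lambda)/c}$. By [KL17, Theorem 9], (A.11) fails with probability at most $e^{-n/c}$ provided that $n\ge cN(\mu)$. Here $c$ depends on the subgaussian constant. The last condition holds if $M\ge c\kappa$. For smaller $M$, the claimed probability bound is trivial once $c_2$ is large enough. ∎

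*Proof of Corollary 3.7.* We have $N(t)\simeq t^{-1/a}$ for small $t$, so Assumption 3.5 holds. Since $\lambda u^\nu/(u+\lambda)\le\lambda^\nu$ for $u\ge0$,
$$\mathcal E(\lambda)\le\lambda^{2\nu}+\tau^2N(\lambda)/n .$$
Apply Theorem 3.6 with $\lambda=n^{-a/(2\nu a+1)}$. Both $M$ and $N(\lambda)$ grow as positive powers of $n$, which gives the claim about $\Omega_n$. ∎

### A.3 Proofs of Section 3.3

*Proof of Lemma 3.8.* We may assume that $\lambda_{\lceil2b\rceil}>0$. The positive operator $\bar P=\frac1M\sum_mX_m^\dagger X_m$ has trace at most $b$. Hence $\langle e_j,\bar Pe_j\rangle\le\frac12$ for some $j\le\lceil2b\rceil$.

Take $g=\lambda_j^{-1/2}Je_j$, so that $f^*=\lambda_j^{\nu-1/2}Je_j$. The squared bias is
$$\lambda_j^{2\nu-1}\|\Sigma^{1/2}(I-\bar P)e_j\|^2\ge\lambda_j^{2\nu}\big(1-\langle e_j,\bar Pe_j\rangle\big)^2\ge\tfrac14\lambda_{\lceil2b\rceil}^{2\nu}.\qquad∎$$

*Proof of Theorem 3.9.* Denote the points on the circle by $\xi_i$. Fix $u\ge2$ with $e^{-u/2}+4/u\le\delta$, and let $n\ge2u^3$. Put $\gamma=u/(nb)$ and $h=1/(u^2b)$, so that $\gamma\le h/2$.

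The probability that no block contains two points within distance $\gamma$ is
$$(1-b\gamma)^{(b-1)M}\le e^{-u/2}.$$
Consider triples of distinct indices $i,j,l$ in a common block with $|\xi_i-\xi_j|\le\gamma$ and $|\xi_l-\xi_j|\le h$. Their expected number is at most $4Mb^3\gamma h=4/u$. So, with probability at least $1-\delta$, some block contains points $\xi_i,\xi_j$ at a distance $\Delta\in(0,\gamma]$ and no further point within $h$ of $\xi_j$.

Let $\ell$ be the function of minimum norm that equals one at $\xi_i$ and vanishes on the rest of this block. Fix a smooth $\psi$, supported in $(-1,1)$, with $\psi(z)=z$ for $|z|\le\frac12$. With the appropriate sign, $\pm(h/\Delta)\psi((\cdot-\xi_j)/h)$ takes the same values on the block. Hence
$$\|\ell\|_{H^s}\lesssim h^{3/2-s}/\Delta .$$

Put $\theta=3/(2s)<1$. The mean value theorem and the Gagliardo–Nirenberg inequality give
$$\Delta^{-1}\le\|\ell'\|_\infty\lesssim\|\ell\|_{L^2}^{1-\theta}\|\ell\|_{H^s}^\theta .$$
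It follows that $\|\ell\|_{L^2}^2\gtrsim h^3/\Delta^2\ge n^2/(u^8b)$. The noise variable $\epsilon_i$ alone contributes $\tau^2\|\ell\|_{L^2}^2/M^2\gtrsim\tau^2b/u^8$ to the variance. ∎

*Proof of Theorem 3.10.* **Part 1.** Choose $\lambda$ with $\lambda+\tau^2N(\lambda)/n\le2w_n$. Since $N(t)\le\operatorname{tr}\Sigma/t$, we have $w_n\lesssim n^{-1/2}$. Thus $\lambda\lesssim n^{-1/2}$ and $N(\lambda)\lesssim n^{1/2}$. By Assumption 3.5, $N(\lambda)$ also grows at least as a positive power of $n$. The event $\Omega$ in Theorem 3.6 therefore has probability tending to one.

On $\Omega$, (A.8) bounds the squared bias by $4\lambda$ whenever $\|\beta^*\|\le1$. By (A.7) and $|D_m|\le2b$, the variance is at most $16\kappa\tau^2/M\lesssim\tau^2N(\lambda)/n$.

**Part 2.** For large $j$ we have $\lambda_{2j}\le\lambda_j/4$. Summing over dyadic ranges gives, for large $k$,
$$\sum_{j>k}\lambda_j\le2k\lambda_k,\qquad N(\lambda_k)\le3k.\tag{A.12}$$
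Let $k_n=\min\{k:\lambda_k\le k/n\}$. Then $k_n\to\infty$ and $w_n\le(1+3\tau^2)k_n/n$ for large $n$. Moreover,
$$\log n\le\log k_n+\log(1/\lambda_{k_n})=o(k_n).\tag{A.13}$$

Suppose first that $b\le k_n/8$. By Lemma 3.8 with $\nu=\frac12$, the worst-case risk is at least $\frac14\lambda_{\lceil k_n/4\rceil}$. Its ratio to $w_n$ diverges, because $\lambda_{\lceil k_n/4\rceil}/\lambda_{k_n-1}\to\infty$ and $\lambda_{k_n-1}>(k_n-1)/n$.

If $b>k_n/8$, all blocks of an even split have at least $k_n/16$ points. Fix $\eta\in(0,1]$. We claim that, with probability tending to one,
$$\|\Sigma^{1/2}X_S^\dagger\|_F^2\ge\frac1{20\eta}\qquad\text{for all }S\subseteq[n]\text{ with }|S|\ge k_n/16,\tag{A.14}$$
where $X_S$ consists of the rows in $S$. The variance is then at least $\tau^2/(20\eta M)\ge\tau^2k_n/(160\eta n)$. Since $\eta$ is arbitrary, the theorem follows.

To prove (A.14), write $x_i=\sum_j\sqrt{\lambda_j}z_{ij}e_j$. For $|S|=s$, let $G=(z_{ij})_{i\in S,\,j\le s}$. We need two uniform estimates.

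*Small singular values.* By the quarter circle law, the singular values of $G/\sqrt s$ have limiting density $\pi^{-1}\sqrt{4-u^2}$. On $[0,1]$ this density lies between $0.55$ and $0.64$. For a Lipschitz function $\varphi$, the average of $\varphi$ over these singular values is a $(\operatorname{Lip}\varphi/s)$-Lipschitz function of $G$ in the Frobenius norm.

Approximate indicators by Lipschitz functions and apply Gaussian concentration, as in [GZ00]. For large $s$, outside an event of probability $4e^{-c(\eta)s^2}$,

- at least $\eta s/2$ singular values of $G$ are at most $\eta\sqrt s$;
- at most $\eta s/10$ singular values of $G$ are at most $\eta\sqrt s/10$.

There are at most $n^s$ sets of size $s$. By (A.13), both statements hold for all sets in (A.14) with probability tending to one.

*Tails.* By [LM00, Lemma 1] and (A.12), with probability at least $1-e^{-k}$,
$$\sum_{j>k}\lambda_jz_{ij}^2\le2\sum_{j>k}\lambda_j+3k\lambda_k\le7k\lambda_k .$$
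By (A.13), this holds for all $i\le n$ and all $k\ge k_n/16$ with probability tending to one.

Assume both estimates and fix $S$. Put $p=\lfloor\eta s/10\rfloor$ and $k=s+p$. Let $K_S=X_SX_S^T$, and let $K_>$ be the contribution to $K_S$ of the coordinates $j>k$. Then $K_S\succeq\lambda_sGG^T$ and $\operatorname{tr}K_>\le8s^2\lambda_k$. Writing $\sigma_l$ for the $l$-th largest singular value, we obtain for large $s$
$$\sigma_{2p+1}(K_S^{-1}K_>)\le\sigma_{p+1}(K_S^{-1})\,\sigma_{p+1}(K_>)\le\frac{100}{\lambda_s\eta^2s}\cdot\frac{80s\lambda_k}\eta\le\frac12 .$$
The last step uses $\lambda_k/\lambda_s\to0$.

Hence there is a subspace of $\mathbb R^S$ of dimension at least $\eta s/2-3p\ge\eta s/5$ whose elements $u$ satisfy
$$\|G^Tu\|\le\eta\sqrt s\|u\|,\qquad\|K_S^{-1}K_>u\|\le\tfrac12\|u\|,\qquad\sum_{i\in S}u_iz_{ij}=0\quad(s<j\le k).$$

Let $F=\operatorname{diag}(\lambda_1,\dots,\lambda_s)G^TK_S^{-1}$. This matrix consists of the first $s$ rows of $\Sigma^{1/2}X_S^\dagger$. On the subspace above, $u=F^TG^Tu+K_S^{-1}K_>u$. Therefore
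$$\|F^TG^Tu\|\ge\frac{\|u\|}2\ge\frac{\|G^Tu\|}{2\eta\sqrt s}.$$
In particular, $G^T$ is injective on this subspace. So $F$ has at least $\eta s/5$ singular values of size at least $1/(2\eta\sqrt s)$. This gives $\|F\|_F^2\ge1/(20\eta)$, which proves (A.14). ∎

## Appendix B: Proofs of Section 4

*Proof of Proposition 4.1.* In the construction behind Proposition 3.2, Lemma A.2 is applied only to matrices of size $d\le2n+2$. Draw the colors independently from the $p_i$ instead, and put
$$\Lambda=\max\{343,\,3\log(8n+8)\},\qquad u=q(\Lambda\varepsilon)^{1/3}.$$

If $u\ge1$, the conclusion of Lemma A.2 is automatic. Otherwise, fix a color $c$. The summands $(\mathbf 1\{c(i)=c\}-p_i(c))W_i$ have norm at most $\varepsilon$, and their second moments sum to at most $\varepsilon I$. By the matrix Bernstein inequality [Tro15] and a union bound, the conclusion fails with probability at most
$$2dq\exp\Big(-\frac{3u^2}{8\varepsilon}\Big)\le2dq\exp\Big(-\frac{3q^3\Lambda}8\Big)\le\frac12,$$
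where we used $u^2\ge u^3$. Success can be checked, so each call takes at most two trials in expectation.

The proofs of Lemma A.3 and Theorem 3.1 are valid for this $\Lambda$. In them $B=2^{22}\Lambda$, and (A.1) can be met with $r$ bounded by a polynomial in $\Lambda$. The same then holds for $R$, $1/\xi$ and $C_0$. The construction makes $O(M)$ calls to the rounding step. Step 1 of Lemma A.3 makes at most $nr\le n^2$ moves in total. This proves the claim about the algorithm.

Finally, the proof of Theorem 3.6 uses only the properties (2.2) and (3.1) of the split. With the new $c_0$, both $c_1$ and $\kappa$ are bounded by powers of $\log n$. For the choice of $\lambda$ in Corollary 3.7, $M/\kappa$ and $N(\lambda)$ still grow at least as positive powers of $n$. The failure probability therefore still decays faster than every power of $n$, and the bound $66\kappa^2\mathcal E(\lambda)$ gives the stated rate up to logarithms. ∎
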